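# Identifying Treatment Effects in Mover Designs with Endogenous Destinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mover designs are usually justified by parallel trends on every origin-destination pair, which rules out choosing a destination on the basis of outcome trends. I show that mover average treatment effects can be identified without this restriction. For any way of pooling movers from a common origin, I give a necessary and sufficient condition for identification and show that it generically reduces to the existence of a certain spanning tree. This extends the chain identification result of Hull (2018). It also settles what his assumptions identify when parallel trends holds only for an origin's leavers as a whole, a case in which chains can fail. In strongly connected designs with stayers, effects equal a combination of leaver-stayer comparisons weighted by the hitting times of a random walk. This formula requires only that leavers be equally selected across origins, and no weaker assumption identifies all conditional effects. I derive doubly robust, semiparametrically efficient estimators and bound the precision lost by allowing endogenous destinations.

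## 1 Introduction

Much of what economists know about the effects of firms and places comes from following people who switch between them (Abowd et al., 1999; Card et al., 2013; Finkelstein et al., 2016). A persistent worry is that movers choose where to go. A patient whose health is declining may head for a region with intensive medicine, and a worker on a steep career path for a high-paying firm. Outcome growth then varies across destinations even if destinations have no effect.

Hull (2018) gives a treatment effects foundation for these designs. His main result, Proposition 3, identifies a *mover average treatment effect* (MATE) by adding difference-in-differences along a chain of moves from a reference treatment to the treatment of interest. Each link compares the movers on one route to the stayers at their origin, so the argument rules out selection of destinations on trends. His displayed parallel trends assumption is weaker than this, since it pools everyone who leaves an origin. With three or more treatments the difference matters. Under the pooled assumption the chain estimand can be wrong, and the MATE may not be identified even though a chain exists.

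This paper characterizes identification under both versions of the assumption and under every level of pooling between them. Effect homogeneity is also needed only on average within each pooled group. The main result gives a necessary and sufficient condition for identification, and shows that for almost all mobility rates it amounts to finding a *closed tree* in the mobility network. Chains are a special case. When all leavers are pooled, identification is governed by a random walk that follows the observed moves.

The random walk permits a further relaxation. In a strongly connected design with stayers, leavers need not be comparable to stayers at all. It suffices that their average selection, on trends and gains combined, be the same at every origin. With $J$ treatments and all routes in use, this replaces $J(J-1)$ restrictions on selection by $J-1$, and these cannot be weakened without losing identification of some conditional effect. I construct efficient estimators for each model. Under homoskedasticity, the variance cost of the weakest model is bounded in terms of the walk's relaxation time, with no direct dependence on $J$.

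The closest recent work studies the two-way fixed effects regression. Following Kline (2024), Huang et al. (2026) write its contrasts as averages of path sums. They find conditions for a causal interpretation under route-level common trends, and they develop restricted-path estimators and bounds. Kwon and Pecenco (2026) show that the regression is unbiased exactly when flow-weighted selection into each firm balances selection out of it, and they bound effects under a sign restriction on selection. I ask what any estimand can recover when selection is restricted only on average over groups of leavers, and I obtain point identification with no sign restriction on any route.

The analysis also draws on several older ideas. Comparing switchers to stayers with the same initial treatment is central to de Chaisemartin and D'Haultfœuille (2020). Using the origin as an instrument echoes Anderson and Hsiao (1981) and the displacement design of Chetty and Hendren (2018); Bonhomme (2026) discusses related sequential exogeneity restrictions in networks. The tree condition is a form of spanning in the hypergraphic matroid (Lorea, 1975; Frank et al., 2003), and resembles the matching criteria for instruments in Kumor et al. (2019). The Markov chain identities are classical (Kemeny and Snell, 1960; Puterman, 1994). The estimation theory adapts Chamberlain (1992), Ai and Chen (2012) and Chernozhukov et al. (2018), as Sant'Anna and Zhao (2020) and Chen et al. (2025) do for binary and staggered treatments.

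Section 2 reviews chain estimands and shows where they fail. Section 3 gives the identification and estimation results, and Section 4 concludes. Proofs are in the appendix.

## 2 Interpreting Chain Estimands

Consider individuals $i$ observed in periods $t=0,1$, with outcomes $Y_{it}$, treatments $J_{it}\in\{0,\dots,J-1\}$ and covariates $X_i$. Write $\Delta Y_i=Y_{i1}-Y_{i0}$. Call $R_i=(J_{i0},J_{i1})$ the individual's *route*, and let $M_i=\mathbf 1[J_{i0}\ne J_{i1}]$ indicate movers. Potential outcomes are $Y_{i0}^j$ in period 0 and $Y_{i1}^{k\to j}$ in period 1, where $k$ is the earlier treatment. With $Y_{i1}^j=Y_{i1}^{J_{i0}\to j}$, observed outcomes are $Y_{it}=Y_{it}^{J_{it}}$. The targets are

$$MATE_{jt}=E[Y_{it}^j-Y_{it}^0\mid M_i=1],\qquad j\neq0. \tag{1}$$

I focus on $t=1$ and define $\beta_j(x)=E[Y_{i1}^j-Y_{i1}^0\mid M_i=1,X_i=x]$, so that $\beta_0=0$ and $MATE_{j1}=E[\beta_j(X_i)\mid M_i=1]$.

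Throughout, potential outcomes have finite means given $X_i$, and conditional mover effects are integrable among movers. Covariate values without movers are discarded, so $\mu(x)=P(M_i=1\mid X_i=x)>0$. A route or set of routes is *populated* at $x$ if it has positive probability given $X_i=x$. Restrictions on conditional means apply only to populated sets.

### 2.1 Chains of Comparisons

Call $Y_{i1}^{j\to j}-Y_{i0}^j$ the individual's *trend at $j$*. Hull (2018) states three assumptions, each conditional on $X_i$.

**Assumption CPT** (*Conditional parallel trends*): For each $j$, the mean trend at $j$ is the same among those who stay at $j$, those who leave $j$, and those who enter $j$.

**Assumption CEH** (*Conditional effect homogeneity*): For each $t$, $j$ and $k$, the mean of $Y_{it}^j-Y_{it}^k$ is the same on every mover route.

**Assumption COI** (*Conditional outcome impersistence*): On each route $(k,j)$, the mean of $Y_{i1}^{k\to j}-Y_{i1}^{j\to j}$ is zero.

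Let $m_{cd}(x)=E[\Delta Y_i\mid R_i=(c,d),X_i=x]$ and $\delta_{cd}=m_{cd}-m_{cc}$. A link $L_{cd}$ is $\delta_{cd}$, $-\delta_{dc}$, or a fixed weighted average of the two. A chain is a sequence $0=c_0,\dots,c_n=j$ whose links are defined at every $x$. Hull's Proposition 3 states, in an equivalent propensity-weighted form, that under CPT and CEH

$$MATE_{j1}=E\Big[\sum_{s=1}^n L_{c_{s-1}c_s}(X_i)\,\Big|\,M_i=1\Big]. \tag{2}$$

A parallel formula is given for $t=0$ under COI.

### 2.2 Pooled and Route-Level Trends

The proof of (2) equates the trend of stayers at $c$ with that of movers from $c$ to a particular $d$. It thus uses the following condition.

**Assumption RPT** (*Route-level parallel trends*): For each $j$, the mean trend at $j$ given $X_i$ is the same on every route that begins or ends at $j$.

Hull's verbal discussion and illustrative model are consistent with RPT, and under RPT and CEH equation (2) is correct. With two treatments RPT and CPT coincide. With more they do not.

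**Proposition 1:** With $J=3$, Assumptions CPT, CEH and COI do not imply (2), even when all routes are populated. Together with the existence of a chain, they do not imply that $MATE_{11}$ is identified.

Two examples without covariates prove this. In both, $Y_{i0}^j=0$ and $Y_{i1}^{k\to j}=b_j+\xi_i$ for constants $b_j$, so CEH and COI hold.

In the first, the nine routes are equally likely and $b=0$. Let $\xi_i=1$ on routes $(0,1)$, $(1,2)$ and $(2,0)$, let $\xi_i=-1$ on their reverses, and let $\xi_i=0$ for stayers. Trends average to zero among the leavers, entrants and stayers of each treatment, so CPT holds. All effects are zero, yet the chain $(0,1)$ gives $1$ and the chain $(0,2,1)$ gives $-2$.

In the second, the routes $(0,0)$, $(0,1)$, $(0,2)$, $(1,1)$ and $(2,2)$ are equally likely. Let $b=(0,s,-s)$ and $\xi_i=-b_{J_{i1}}$. Again every mean trend in CPT is zero, and the chain $(0,1)$ exists. All observed outcomes are zero for every $s$, while $MATE_{11}=s$.

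These failures differ. The second design contains no information about the MATE. The first does identify it, as the next section shows, but by a different estimand.

## 3 Identifying and Estimating Mover Average Treatment Effects

### 3.1 Identifying Assumptions

A *grouping* is a partition of the routes in which the routes of each group share an origin and each stayer route is its own group. Let $G_i$ be the group containing $R_i$. The *route grouping* keeps all routes separate. The *origin grouping* pools all leavers of each origin. Between them, a researcher might pool destinations by region or by distance.

Define an individual's *selection* as outcome growth net of the average effect of her move:

$$\begin{aligned}U_i&=\Delta Y_i-\beta_{J_{i1}}(X_i)+\beta_{J_{i0}}(X_i)\\&=\big(Y_{i1}^{J_{i0}}-Y_{i0}\big)+\big(Y_{i1}^{J_{i1}}-Y_{i1}^{J_{i0}}-\beta_{J_{i1}}(X_i)+\beta_{J_{i0}}(X_i)\big).\end{aligned} \tag{3}$$

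The first term is her trend at the origin and the second is her idiosyncratic gain from moving. Kwon and Pecenco (2026) use the same decomposition.

**Assumption GS** (*Grouped selection*): $E[U_i\mid G_i,X_i]=\tau_{J_{i0}}(X_i)$ for some functions $\tau_c$.

Under CEH the second term of (3) has mean zero on every route. Thus CPT and CEH imply GS for the origin grouping, while RPT and CEH imply it for every grouping. Assumption GS itself allows sorting across the destinations of a group, on both trends and gains. It does not restrict outcome persistence.

To state its implications, give each treatment $c$ an origin node $c^-$ and a destination node $c^+$. View the route $r=(c,d)$ as an edge joining $c^-$ to $d^+$, and assign it the vector $w_r=e_{d^+}-e_{c^-}\in\mathbb R^{2J}$, where $e$ denotes a coordinate vector. Set $W_i=w_{R_i}$, $\gamma_{c^+}=\beta_c$ and $\gamma_{c^-}=\beta_c-\tau_c$. Then GS reads

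$$E[\Delta Y_i-W_i'\gamma(X_i)\mid G_i,X_i]=0, \tag{4}$$

and $\beta_j=\ell_j'\gamma$ for $\ell_j=e_{j^+}-e_{0^+}$. This equation exhausts the content of the assumptions.

**Lemma 1:** Let $\gamma$ be any measurable solution of (4) for which each $\ell_k'\gamma(X_i)$ is integrable among movers. Then there are potential outcomes, consistent with the data, that satisfy GS, CPT and CEH and have $\beta_k=\ell_k'\gamma$ for all $k$. For the route grouping they also satisfy RPT.

### 3.2 Identification with General Groupings

For each populated group let $m_g(x)=E[\Delta Y_i\mid G_i=g,X_i=x]$ and $A_g(x)=E[W_i\mid G_i=g,X_i=x]$. The vector $A_g$ records the group's origin and its destination shares.

Given a collection $\mathcal F$ of populated groups, let $\mathcal N(\mathcal F)$ be the set of all nodes touched by their populated routes. Call $\mathcal F$ a *closed tree for $j$* if:

- $\mathcal N(\mathcal F)$ contains $0^+$ and $j^+$; and
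- one populated route can be chosen from each group in $\mathcal F$ so that the chosen routes form a spanning tree of $\mathcal N(\mathcal F)$.

The tree must span the destinations of the unchosen routes too. The following is the main result.

**Proposition 2:** Suppose GS holds for some grouping.

(a) $MATE_{j1}$ is identified if and only if, for almost every $x$, there are weights $u_g(x)$ on the populated groups with

$$\sum_g u_g(x)A_g(x)=\ell_j. \tag{5}$$

In that case

$$MATE_{j1}=E\Big[\sum_g u_g(X_i)m_g(X_i)\,\Big|\,M_i=1\Big]. \tag{6}$$

Otherwise its identified set is $\mathbb R$. The same is true if CPT and CEH are also imposed, and, for the route grouping, if RPT is imposed as well.

(b) Fix $x$ and the set of populated routes. If a closed tree for $j$ exists, then (5) is solvable for Lebesgue-almost all probabilities of these routes. If none exists, then (5) is unsolvable for almost all of them.

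Part (b) describes what pooling does to the chain argument. A pooled group mixes the effects of all its destinations, so using it brings each of them into the problem as an unknown. Apart from exact coincidences in mobility rates, the target is identified only when some set of groups resolves every unknown it introduces. The condition can be checked, with probability one, by drawing random route probabilities and testing (5).

The examples of Section 2.2 illustrate this for the origin grouping. In the first, the stayer and leaver groups of treatments 1 and 2 form a closed tree, with chosen routes $(1,1)$, $(1,0)$, $(2,2)$ and $(2,0)$. In the second, the leavers of treatment 0 introduce two unknowns and no other group resolves either one.

For the route grouping no genericity is needed.

**Corollary to Proposition 2:** Under RPT and CEH, or under GS for the route grouping, $MATE_{j1}$ is identified if and only if, for almost every $x$, a path of populated routes joins $0^+$ to $j^+$.

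Hull's comparison $\delta_{cd}$ is the path $c^+,c^-,d^+$, so this contains his time-1 result under RPT. The path may now vary with $x$. It also need not involve stayers or require COI, since two sets of leavers from one origin can be compared to each other. This case is close to the familiar connected-set condition (Abowd et al., 2002), applied to treatment-period pairs as in Lachowska et al. (2023). Coarser groupings behave differently.

### 3.3 Identification from Leavers and Stayers

Now take the origin grouping, fix $x$, and suppress it from the notation. Call a treatment *active* if it has both stayers and leavers. For active $c$ define

$$Q_{cd}=P(J_{i1}=d\mid J_{i0}=c,M_i=1),\qquad \bar\delta_c=E[\Delta Y_i\mid J_{i0}=c,M_i=1]-m_{cc}.$$

For inactive $c$ set $Q_{cc}=1$, $Q_{cd}=0$ for $d\neq c$, and $\bar\delta_c=0$. Averaging (3) over leavers and over stayers shows that GS implies

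$$\bar\delta=(Q-I)\beta. \tag{7}$$

This is the Poisson equation of the random walk $Z_0,Z_1,\dots$ with transition matrix $Q$. The walk is only a computational device; nobody in the data moves more than once. Write $E_a$ for expectation when it starts at $a$, and $T_v=\min\{s\ge0:Z_s=v\}$. Call $v$ a *hub for $j$* if the walks started at $0$ and at $j$ each visit $v$ with probability one.

**Proposition 3:** Suppose CPT and CEH hold, or that GS holds for the origin grouping.

(a) $MATE_{j1}$ is identified if and only if, for almost every $x$, the walks started at $0$ and at $j$ have the same probability of ending in each closed communicating class of $Q$.

(b) If $v$ is a hub for $j$ at $x$, this condition holds at $x$ and

$$\beta_j=E_0\Big[\sum_{s<T_v}\bar\delta_{Z_s}\Big]-E_j\Big[\sum_{s<T_v}\bar\delta_{Z_s}\Big]. \tag{8}$$

Whether a hub exists depends only on which routes are populated. If none exists, the condition in (a) fails for almost all probabilities of those routes.

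The fixed chain in (2) is thus replaced by a random one. Any single link may be biased, but the bias averages out when the next link is drawn according to the observed flows. If every treatment is active and $Q$ is irreducible, every treatment is a hub and all time-1 MATEs are identified. Time-0 effects follow by running the walk backward.

**Corollary to Proposition 3:** Suppose CPT, CEH and COI hold and every treatment has stayers at almost every $x$. Then Proposition 3 continues to hold for $MATE_{j1}$. It also holds for $MATE_{j0}$ after exchanging $J_{i0}$ with $J_{i1}$ and replacing $\Delta Y_i$ by $-\Delta Y_i$.

When $Q$ is irreducible, (7) has $J$ equations in $J-1$ unknowns. The spare equation can be used to drop the requirement that leavers resemble stayers. For active $c$, define the selection gap

$$\lambda_c(x)=E[U_i\mid J_{i0}=c,M_i=1,X_i=x]-E[U_i\mid J_{i0}=c,M_i=0,X_i=x].$$

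**Assumption CS** (*Common selection*): $\lambda_c(x)=\lambda(x)$ for all $c$, for some unknown function $\lambda$.

For example, let effects depend only on covariates, and let an unobserved health shock add to outcome growth and prompt moves. Suppose the joint distribution of the shock and the decision to leave, given covariates, is the same at every origin. Then CS holds however leavers pick their destinations, even though parallel trends may fail on every mover route.

**Proposition 4:** Fix an $x$ at which every treatment is active and $Q$ is irreducible. Let $\pi$ be the stationary distribution of $Q$ and let $H_{ac}=E_a[T_c]$.

(a) If CS holds at $x$, then $\lambda=\pi'\bar\delta$ and, for every $j$,

$$\beta_j=\sum_c\pi_c\,(H_{jc}-H_{0c})\,\bar\delta_c. \tag{9}$$

If these conditions hold at almost every $x$, then $MATE_{j1}$ is identified as the mean of (9) among movers.

(b) Conversely, (9) holds for every $j$ only if CS holds at $x$. Moreover, every conditional distribution of the data with these route probabilities and finite means is compatible with CS.

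Part (b) implies that CS cannot be weakened. Suppose the model were enlarged by a single distribution of potential outcomes that violates CS at $x$. Its effects would differ from (9) for some $j$. Another distribution, satisfying CS, would generate the same data and have effects equal to (9). The vector $\beta(x)$ would then not be identified.

When leavers spread evenly over the other treatments, (9) becomes $\beta_j=\frac{J-1}{J}(\bar\delta_0-\bar\delta_j)$. The effect of $j$ is then learned by comparing those who leave $0$ with those who leave $j$, each net of stayers. In the first example of Section 2.2, $\bar\delta=0$ and the formula correctly returns zero.

### 3.4 Estimation and Testing

I treat GS and CS together. Delete the coordinate $0^+$ from $w_r$, $\gamma$ and $\ell_j$, which imposes $\beta_0=0$. Under CS, use the origin grouping and append $M_i$ to $W_i$ and $\lambda$ to $\gamma$. Equation (4) then holds in either case. The target is $\theta=E[\ell'\gamma(X_i)\mid M_i=1]$ for a fixed vector $\ell$, such as $\ell_j$. Let $\epsilon_i=\Delta Y_i-W_i'\gamma(X_i)$, $\sigma_g^2(x)=E[\epsilon_i^2\mid G_i=g,X_i=x]$ and $\bar\mu=P(M_i=1)$.

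**Assumption R** (*Regularity*): The sample of size $N$ is i.i.d. For some $\kappa>0$, almost surely, $|\Delta Y_i|\le1/\kappa$, $\sigma^2_{G_i}(X_i)\ge\kappa$, and the eigenvalues of $E[A_{G_i}(X_i)A_{G_i}(X_i)'\mid X_i]$ are at least $\kappa$.

The last condition requires all of $\gamma$ to be identified, but it places no lower bound on the probability of any one route. Define

$$\Lambda(x)=E\Big[\frac{A_{G_i}(x)A_{G_i}(x)'}{\sigma^2_{G_i}(x)}\,\Big|\,X_i=x\Big],\qquad \rho_g(x)=\frac{\mu(x)\,\ell'\Lambda(x)^{-1}A_g(x)}{\sigma_g^2(x)}. \tag{10}$$

Split the sample into a fixed number of equal folds. For each fold, use the other folds to estimate $\gamma$, $\sigma^2$ and the route probabilities $p_r(x)=P(R_i=r\mid X_i=x)$, with $\hat p(x)$ a probability vector. Compute $\hat A$, $\hat\mu$, $\hat\Lambda$ and $\hat\rho$ from $\hat p$ and $\hat\sigma^2$. If a group has true or estimated probability zero, take the corresponding $A_g$ or $\hat A_g$ to be the simple average of its route vectors. The estimator is

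$$\hat\theta=\frac{\sum_i\big[M_i\,\ell'\hat\gamma(X_i)+\hat\rho_{G_i}(X_i)\big(\Delta Y_i-W_i'\hat\gamma(X_i)\big)\big]}{\sum_iM_i}. \tag{11}$$

Below, $\|\cdot\|$ is the $L^2$ norm under the distribution of $(G_i,X_i)$.

**Proposition 5:** Suppose (4) and Assumption R hold, and that with probability approaching one $\hat\gamma$, $\hat\sigma^2$, $1/\hat\sigma^2$ and $\hat\Lambda^{-1}$ are uniformly bounded by a constant.

(a) $\hat\theta$ is consistent if either $\|\hat p-p\|$ or $\|\hat\gamma-\gamma\|$ is $o_p(1)$.

(b) Suppose both are $o_p(1)$, their product is $o_p(N^{-1/2})$, and $\|\hat\sigma^2-\sigma^2\|=o_p(1)$. Then $\sqrt N(\hat\theta-\theta)=N^{-1/2}\sum_i\phi_i+o_p(1)$, where $\phi_i=[M_i(\ell'\gamma(X_i)-\theta)+\rho_{G_i}(X_i)\epsilon_i]/\bar\mu$ has mean zero and variance

$$V=\bar\mu^{-2}E\big[M_i(\ell'\gamma(X_i)-\theta)^2+\mu(X_i)^2\,\ell'\Lambda(X_i)^{-1}\ell\big]. \tag{12}$$

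The sample second moment of the estimated $\phi_i$ is consistent for $V$.

(c) $V$ is the semiparametric efficiency bound for $\theta$ in the model defined by (4) and Assumption R.

Hull optimizes over constant weights on chains, given the first-step propensity scores. For the route grouping, (12) is a bound for all regular estimators, and (11) attains it with weights that vary with the covariates.

The appropriate specification test also changes. A test that different chains agree rejects in the first example of Section 2.2, although CPT and CEH hold there. In the designs of Proposition 4, Lemma 1 shows that their only testable implication at $x$ is $\pi'\bar\delta=0$. Choosing $\ell$ to select $\lambda$ in Proposition 5 gives a $t$-test of its mean among movers.

It remains to ask what is lost by assuming only CS when route-level restrictions are in fact true. Let $v^{R}(x)$ and $v^{CS}(x)$ be the values of $\ell_j'\Lambda(x)^{-1}\ell_j$ under the route grouping and under CS. Nothing else in (12) differs between the two. At a given $x$, let $n_c=\sum_{d\ne c}p_{cd}$, and define

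$$\underline s=\min_c\frac{p_{cc}}{p_{cc}+n_c},\qquad K=\frac{\max_c n_c/\pi_c}{\min_c n_c/\pi_c},\qquad \nu=\min_{b\neq0:\,\pi'b=0}\frac{\|(I-Q)b\|_\pi}{\|b\|_\pi},$$

where $\|b\|_\pi^2=\sum_c\pi_cb_c^2$. Here $\underline s$ is the lowest stay rate, and $K=1$ when each treatment's inflow equals its outflow. The quantity $1/\nu$ is the walk's relaxation time in the sense of Chatterjee (2023).

**Proposition 6:** Fix $x$ as in Proposition 4. Suppose GS holds for the route grouping and $\epsilon_i$ has the same positive conditional variance on every route. Then for all $j$,

$$v^{R}(x)\le v^{CS}(x)\le\frac{2K}{\nu\,\underline s}\,v^{R}(x).$$

With balanced flows spread evenly across destinations, $K=1$ and $\nu=J/(J-1)$. If 90 percent of individuals stay at each treatment, allowing endogenous destinations and a common selection gap then raises the variance by a factor below $2.3$, whatever the number of treatments.

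## 4 Conclusions

Mover average treatment effects do not require that destinations be chosen without regard to trends or gains. When selection is restricted only within groups of leavers, identification generically turns on a closed tree in the mobility network. When all leavers are pooled, it turns on whether two random walks reach a common hub. In strongly connected designs with stayers, equal selection across origins suffices and cannot be relaxed.

The results have limits. They concern two periods, and the asymptotics hold the number of treatments fixed. The efficiency theory assumes bounded outcome growth and that all effects are identified. I also have not characterized what COI adds when some treatments lack stayers. Finally, CS is untestable with two periods and must be argued for in context. It fails, for instance, if leavers are mostly laid off at some firms and mostly poached at others.

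## References

Abowd, J., R. Creecy, and F. Kramarz (2002): "Computing Person and Firm Effects Using Linked Longitudinal Employer-Employee Data," working paper.

Abowd, J., F. Kramarz, and D. Margolis (1999): "High Wage Workers and High Wage Firms," *Econometrica*, 67, 251–333.

Ai, C. and X. Chen (2012): "The Semiparametric Efficiency Bound for Models of Sequential Moment Restrictions Containing Unknown Functions," *Journal of Econometrics*, 170, 442–457.

Anderson, T. W. and C. Hsiao (1981): "Estimation of Dynamic Models with Error Components," *Journal of the American Statistical Association*, 76, 598–606.

Bonhomme, S. (2026): "Back to Feedback: Dynamics and Heterogeneity in Panel Data," arXiv:2512.17576.

Card, D., J. Heining, and P. Kline (2013): "Workplace Heterogeneity and the Rise of West German Wage Inequality," *Quarterly Journal of Economics*, 128, 967–1015.

Chamberlain, G. (1992): "Efficiency Bounds for Semiparametric Regression," *Econometrica*, 60, 567–596.

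Chatterjee, S. (2023): "Spectral Gap of Nonreversible Markov Chains," arXiv:2310.10876.

Chen, X., P. Sant'Anna, and H. Xie (2025): "Efficient Difference-in-Differences and Event Study Estimators," arXiv:2506.17729.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): "Double/Debiased Machine Learning for Treatment and Structural Parameters," *Econometrics Journal*, 21, C1–C68.

Chetty, R. and N. Hendren (2018): "The Impacts of Neighborhoods on Intergenerational Mobility I: Childhood Exposure Effects," *Quarterly Journal of Economics*, 133, 1107–1162.

de Chaisemartin, C. and X. D'Haultfœuille (2020): "Two-Way Fixed Effects Estimators with Heterogeneous Treatment Effects," *American Economic Review*, 110, 2964–2996.

Finkelstein, A., M. Gentzkow, and H. Williams (2016): "Sources of Geographic Variation in Health Care: Evidence from Patient Migration," *Quarterly Journal of Economics*, 131, 1681–1726.

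Frank, A., T. Király, and M. Kriesell (2003): "On Decomposing a Hypergraph into $k$ Connected Sub-hypergraphs," *Discrete Applied Mathematics*, 131, 373–383.

Huang, X., T. Lamadon, M. Mogstad, A. Shaikh, and D. Wilhelm (2026): "Do Firm Effects Add Up?" arXiv:2611.35915.

Hull, P. (2018): "Estimating Treatment Effects in Mover Designs," arXiv:1804.06721.

Kemeny, J. and J. L. Snell (1960): *Finite Markov Chains*, Van Nostrand.

Kline, P. (2024): "Firm Wage Effects," in *Handbook of Labor Economics*, vol. 5, Elsevier.

Kumor, D., B. Chen, and E. Bareinboim (2019): "Efficient Identification in Linear Structural Causal Models with Instrumental Cutsets," arXiv:1910.13493.

Kwon, S. and M. Pecenco (2026): "AKM When Mobility May Be Endogenous," arXiv:2612.39980.

Lachowska, M., A. Mas, R. Saggio, and S. Woodbury (2023): "Do Firm Effects Drift? Evidence from Washington Administrative Data," *Journal of Econometrics*, 233, 375–395.

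Lorea, M. (1975): "Hypergraphes et matroïdes," *Cahiers du Centre d'Études de Recherche Opérationnelle*, 17, 289–291.

Puterman, M. (1994): *Markov Decision Processes*, Wiley.

Sant'Anna, P. and J. Zhao (2020): "Doubly Robust Difference-in-Differences Estimators," *Journal of Econometrics*, 219, 101–122.

van der Vaart, A. (1998): *Asymptotic Statistics*, Cambridge University Press.

## Appendix

### Proof of Lemma 1

Let $b_k=\gamma_{k^+}-\gamma_{0^+}$ and $t_k=\gamma_{k^+}-\gamma_{k^-}$, evaluated at $X_i$. Then $w_{(c,d)}'\gamma=b_d-b_c+t_c$. For a stayer, set each potential outcome equal to that period's observed outcome. For a mover on route $(c,d)$ and every $k$, set

$$Y_{i0}^k=Y_{i0},\qquad Y_{i1}^{c\to k}=Y_{i1}+b_k-b_d,\qquad Y_{i1}^{c'\to k}=Y_{i0}+t_k\quad(c'\ne c).$$

These reproduce the data. Every mover has time-0 effects of zero and time-1 effects $b_k(X_i)$, so CEH holds and $\beta=b$.

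For movers and stayers alike, the trend at the origin $c$ is $\Delta Y_i-b_{J_{i1}}+b_c=U_i$. By (4) it has conditional mean $t_c$ in every group with origin $c$. A mover's trend at her destination $d$ is exactly $t_d$. Hence GS and CPT hold with $\tau=t$, and RPT holds when the groups are single routes. $\square$

### Proof of Proposition 2 and Corollary

(a) By (4), $m_g=A_g'\gamma$. If (5) holds, then $\sum_gu_gm_g=\ell_j'\gamma=\beta_j$, which gives (6).

Otherwise, let $A(x)$ have rows $A_g(x)'$ for populated groups and zero rows for the rest. Put $h(x)=(I-A(x)^+A(x))\ell_j$, where $A^+$ is the Moore–Penrose inverse. This is the projection of $\ell_j$ on the null space of $A(x)$. It is measurable and bounded, and $\ell_j'h=|h|^2$ is positive exactly where (5) is unsolvable. That set has positive probability among movers because $\mu(x)>0$.

For every $s\in\mathbb R$, the function $\gamma+sh$ solves (4). By Lemma 1 it corresponds to potential outcomes that satisfy all the listed assumptions and generate the same data. Their MATE is $MATE_{j1}+sE[|h(X_i)|^2\mid M_i=1]$, which ranges over $\mathbb R$.

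(b) Let $B_g(p)=\sum_{r\in g}p_rw_r$, summing over populated routes. This is a positive multiple of $A_g$, so (5) is solvable exactly when $\ell_j$ lies in the span of the $B_g(p)$. The span is unchanged by rescaling $p$, so I let $p$ range over the open positive orthant.

For a node set $\mathcal N$, let $V_{\mathcal N}$ be the space of vectors supported on $\mathcal N$ whose entries sum to zero. It has dimension $|\mathcal N|-1$. I use three standard facts:

- Edge vectors are linearly independent exactly when the edges contain no cycle.
- The edge vectors of a graph span the vectors that sum to zero on each connected component.
- A nonzero polynomial vanishes only on a Lebesgue-null set.

Suppose $\mathcal F$ is a closed tree, and write $\mathcal N=\mathcal N(\mathcal F)$. The $|\mathcal N|-1$ vectors $B_g(p)$, $g\in\mathcal F$, lie in $V_{\mathcal N}$. Their determinant in a basis of $V_{\mathcal N}$ is a polynomial in $p$. It is nonzero when $p$ is the indicator of the chosen routes, since these form a spanning tree. So for almost all $p$ the vectors span $V_{\mathcal N}$, which contains $\ell_j$.

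Conversely, suppose (5) is solvable on a set of $p$ with positive measure. For each such $p$, a minimal set of groups whose vectors span $\ell_j$ has independent vectors, and all its coefficients are nonzero. There are finitely many sets of groups, so one set $\mathcal F$ has these properties on a set of positive measure. Let $p^*$ be a point of that set.

The $(|\mathcal F|+1)$-minors of the matrix with columns $\ell_j$ and $B_g(p)$, $g\in\mathcal F$, are polynomials that vanish on a set of positive measure. They therefore vanish identically. The $B_g(p)$ remain independent near $p^*$, so in a neighborhood of $p^*$

$$\ell_j=\sum_{g\in\mathcal F}a_g(p)B_g(p),$$

with smooth coefficients and every $a_g(p^*)\neq0$. Differentiate at $p^*$ with respect to $p_r$, for a populated route $r$ in a group $g\in\mathcal F$:

$$0=a_g(p^*)\,w_r+\sum_{f\in\mathcal F}\frac{\partial a_f}{\partial p_r}(p^*)\,B_f(p^*).$$

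Thus every such $w_r$ lies in the span of the $B_f(p^*)$. That span consequently equals the span of all populated routes in $\mathcal F$.

Consider the graph these routes form on $\mathcal N=\mathcal N(\mathcal F)$. Since $\ell_j$ is in their span, $0^+$ and $j^+$ belong to $\mathcal N$ and lie in one component. Each group lies within a single component, because its routes share an origin node. If there were a second component, restricting $\ell_j=\sum_ga_gB_g$ to its coordinates would give a nontrivial linear dependence among the $B_g(p^*)$. So the graph is connected, and the $B_g(p^*)$ are a basis of $V_{\mathcal N}$. In particular $|\mathcal F|=|\mathcal N|-1$.

Finally, expand their nonzero determinant by multilinearity into a sum over choices of one route per group. Some term is nonzero. Its $|\mathcal N|-1$ edges are independent and so form a spanning tree. Hence $\mathcal F$ is a closed tree.

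For the corollary, the route grouping has $A_g=w_r$. By the second fact above, (5) is solvable exactly when $0^+$ and $j^+$ are connected. $\square$

### Proof of Proposition 3 and Corollary

(a) Condition (5) holds exactly when $h_{j^+}=h_{0^+}$ for every $h$ in the null space of $A$. An inactive origin $c$ contributes at most one equation to $Ah=0$, and $h_{c^-}$ can always be chosen to satisfy it. An active origin contributes

$$h_{c^-}=h_{c^+}\qquad\text{and}\qquad h_{c^-}=\sum_dQ_{cd}h_{d^+}.$$

The destination coordinates of null vectors are therefore exactly the solutions of $Qb=b$.

The probability of ending in a given closed class solves $Qb=b$, by conditioning on the first step. Conversely, any solution is constant on each closed class by the maximum principle, and it satisfies $b_a=\lim_sE_a[b_{Z_s}]$. It is thus a linear combination of these absorption probabilities. The claim follows from Proposition 2(a).

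(b) By (7), $\beta_{Z_n}-\sum_{s<n}\bar\delta_{Z_s}$ is a martingale with bounded increments. On a finite state space, an almost surely finite hitting time has finite mean. Optional stopping therefore gives

$$\beta_v-\beta_a=E_a\Big[\sum_{s<T_v}\bar\delta_{Z_s}\Big]\qquad\text{for }a=0,j.$$

Subtracting gives (8). The same argument shows that $b_0=b_v=b_j$ whenever $Qb=b$, which is the condition in (a).

The walk hits $v$ almost surely exactly when $v$ is accessible from every state it can visit before $v$. This depends only on which routes are populated.

By Proposition 2(b), it remains to show that a closed tree $\mathcal F$ yields a hub. If an origin node has only one group in $\mathcal F$, it is a leaf of the tree, and deleting the group and the node leaves a closed tree. We may therefore assume that each origin in $\mathcal F$ contributes both its stayer and its leaver group, and so is active.

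Let $S$ be the set of these origins, and let $D$ be the set of treatments whose destination nodes are in $\mathcal N(\mathcal F)$. The stayer routes give $S\subseteq D$. Counting the tree's edges gives $2|S|=|S|+|D|-1$. Hence $D=S\cup\{v\}$ for a single $v\notin S$.

Contracting the stayer edges leaves a tree on $D$ with one edge for each $c\in S$, namely the leaver route chosen for $c$. Following these routes cannot produce a cycle, so it leads to $v$ from every point of $S$. Moreover, all leavers from $S$ go to $D$, by the definition of $\mathcal N(\mathcal F)$. A walk started in $D$ thus remains in $D$ until it hits $v$, and can reach $v$ from every state of $D$. It hits $v$ almost surely. Since $0,j\in D$, $v$ is a hub.

For the corollary, let $\alpha_k(x)=E[Y_{i0}^k-Y_{i0}^0\mid M_i=1,X_i=x]$. On route $(c,d)$,

$$\Delta Y_i=(Y_{i1}^{c\to d}-Y_{i1}^{d\to d})+(Y_{i1}^{d\to d}-Y_{i0}^d)+(Y_{i0}^d-Y_{i0}^c).$$

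Average over entrants to $d$. The first term has mean zero by COI, and the second has mean $m_{dd}$ by CPT. By CEH the third has mean $\alpha_d-(\tilde Q\alpha)_d$, where $\tilde Q$ is the transition matrix of the time-reversed data. Thus $\alpha$ solves (7) for the reversed data.

Conversely, take any integrable solutions $\beta$ and $\alpha$ of the forward and reversed equations. Treat stayers as in Lemma 1. For movers set

$$Y_{i0}^k=Y_{i0}+\alpha_k-\alpha_{J_{i0}},\qquad Y_{i1}^{c\to k}=Y_{i1}+\beta_k-\beta_{J_{i1}}\quad\text{for all }c,k.$$

Then CEH and COI hold. The forward equation says that leavers from $c$ have mean trend $m_{cc}$ at $c$. The reversed equation says that entrants to $d$ have mean trend $m_{dd}$ at $d$. So CPT holds. The two solutions can therefore be varied separately, and the preceding arguments apply to each. $\square$

### Proof of Proposition 4

Let $\iota$ be a vector of ones and let $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_{J-1})'$. With no restriction on selection, (3) gives

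$$\bar\delta=(Q-I)\beta+\boldsymbol\lambda. \tag{13}$$

The matrix $I-Q+\iota\pi'$ is invertible. Indeed, multiplying by $\pi'$ shows that a null vector has $\pi'h=0$. It then satisfies $Qh=h$, so it is constant by irreducibility, and hence zero. The inverse $\Phi$ satisfies $\Phi\iota=\iota$ and $\Phi(I-Q)=(I-Q)\Phi=I-\iota\pi'$.

Let $h$ be column $c$ of $H$. Conditioning on the first step gives $((I-Q)h)_a=1$ for $a\ne c$. Since $\pi'(I-Q)h=0$, it follows that $(I-Q)h=\iota-e_c/\pi_c$. Applying $\Phi$ and subtracting entry $0$ from entry $j$ gives

$$\pi_c(H_{jc}-H_{0c})=\Phi_{0c}-\Phi_{jc}.$$

The right side of (9) is therefore $(e_0-e_j)'\Phi\bar\delta$. By (13),

$$(e_0-e_j)'\Phi\bar\delta=\beta_j+(e_0-e_j)'\Phi\boldsymbol\lambda.$$

So (9) holds for all $j$ exactly when $\Phi\boldsymbol\lambda$ is a multiple of $\iota$. Because $\Phi$ is invertible and $\Phi\iota=\iota$, this happens exactly when $\boldsymbol\lambda$ is a multiple of $\iota$, which is CS. Multiplying (13) by $\pi'$ then gives $\lambda=\pi'\bar\delta$.

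For the last claim, take any data and define $b_j=(e_0-e_j)'\Phi\bar\delta$. Then $(Q-I)b=\bar\delta-\iota\pi'\bar\delta$. Give movers the potential outcomes $Y_{i1}^{k}=Y_{i1}+b_k-b_{J_{i1}}$, and complete the rest in any way consistent with the data. Then $\beta=b$, and (13) gives $\boldsymbol\lambda=\iota\pi'\bar\delta$. So CS holds. $\square$

### Proof of Proposition 5

I drop $i$ subscripts and arguments, and write $C$ for a generic constant. By (4),

$$\gamma=E[A_GA_G'\mid X]^{-1}E[A_G\Delta Y\mid X].$$

Assumption R thus makes $\gamma$, $\epsilon$, $\Lambda^{-1}$ and $\rho$ bounded. Definition (10) gives the balance condition

$$E[\rho W-M\ell\mid X]=0. \tag{14}$$

The same identity holds for $\hat\rho$ when the expectation over routes is taken under $\hat p$.

(a) Let $\hat\psi$ be a summand in the numerator of (11), and let $\psi$ be its value at the true $\gamma$ and $\rho$. Condition on the data outside a given fold, and on the event that the stated bounds hold. Since $E[\epsilon\mid G,X]=0$,

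$$E[\hat\psi]-\bar\mu\theta=E[(M\ell-\hat\rho W)'(\hat\gamma-\gamma)].$$

The vector $M\ell-\hat\rho W$ is a bounded function of the route and $X$, and it has conditional mean zero under $\hat p$. Its conditional mean under $p$ is therefore at most $C|\hat p(X)-p(X)|$ in norm. By Cauchy–Schwarz,

$$|E[\hat\psi]-\bar\mu\theta|\le C\,\|\hat p-p\|\,\|\hat\gamma-\gamma\|. \tag{15}$$

Both norms are bounded. The fold average of the bounded terms $\hat\psi$ is within $O_p(N^{-1/2})$ of $E[\hat\psi]$, and $N^{-1}\sum M\to_p\bar\mu>0$. This proves (a).

(b) Let $p_g=\sum_{r\in g}p_r$. Since $p_gA_g=\sum_{r\in g}p_rw_r$, and likewise for the estimates,

$$p_g|\hat A_g-A_g|\le|\hat p_g\hat A_g-p_gA_g|+|p_g-\hat p_g||\hat A_g|\le C|\hat p-p|.$$

As $A$ and $\hat A$ are bounded, $\|\hat A_G-A_G\|=o_p(1)$. Also

$$|\hat\Lambda-\Lambda|\le C\big(|\hat p-p|+E[\,|\hat A_G-A_G|+|\hat\sigma_G^2-\sigma_G^2|\mid X]\big).$$

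The inverses are bounded, so $\|\hat\rho-\rho\|=o_p(1)$ and hence $E[(\hat\psi-\psi)^2]=o_p(1)$. By Chebyshev's inequality and (15), each fold average of $\hat\psi-\psi$ is $o_p(N^{-1/2})$. The expansion follows from

$$\hat\theta-\theta=\frac{\sum(\hat\psi-M\theta)}{\sum M}.$$

The two parts of $\phi$ are uncorrelated because $M$ is a function of $G$, and $E[\rho^2\epsilon^2\mid X]=\mu(X)^2\ell'\Lambda^{-1}\ell$. This gives (12). Boundedness and $L^2$ convergence give consistency of the variance estimator.

(c) Consider paths $P_\eta$ in the model with $dP_\eta/dP=1+\eta s+O(\eta^2)$ uniformly, for a bounded score $s$. I use the following standard result (van der Vaart, 1998, Section 25.3). Suppose $d\theta_\eta/d\eta=E[\phi s]$ at $\eta=0$ along every path, and $\phi$ is itself a score. Then $E[\phi^2]$ is a lower bound on the asymptotic variance of regular estimators, and an estimator with influence function $\phi$ is regular and attains it.

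Hold $A_G$ and $\rho$ at their values under $P$. Along any path, $E_\eta[A_G(\Delta Y-W'\gamma_\eta)\mid X]=0$. The coefficients of this linear system are within $O(\eta)$ of their values under $P$, where the system is uniformly invertible. So $\gamma_\eta-\gamma=O(\eta)$ uniformly. Using $E_\eta[\rho(\Delta Y-W'\gamma_\eta)]=0$,

$$\bar\mu E_\eta[\phi]=\bar\mu_\eta(\theta_\eta-\theta)+E_\eta[(\rho W-M\ell)'(\gamma_\eta-\gamma)].$$

The last term is $O(\eta^2)$ by (14), and the left side is $\bar\mu\eta E[\phi s]+O(\eta^2)$. Hence $d\theta_\eta/d\eta=E[\phi s]$ at zero.

To show that $\phi$ is a score, let $s_1=M(\ell'\gamma-\theta)/\bar\mu$ and $h=\mu(X)\Lambda^{-1}\ell/\bar\mu$. Define

$$\frac{dP_\eta}{dP}=(1+\eta s_1)(1+a_\eta\epsilon),\qquad a_\eta=\frac{\eta A_G'h}{\sigma_G^2-\eta E[\epsilon W'h\mid G,X]}.$$

The first factor is a function of $(G,X)$ with mean one, and the second has mean one given $(G,X)$. For small $\eta$ this is a density, and

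$$E_\eta[\Delta Y-W'(\gamma+\eta h)\mid G,X]=a_\eta\big(\sigma_G^2-\eta E[\epsilon W'h\mid G,X]\big)-\eta A_G'h=0.$$

So $P_\eta$ satisfies (4), and it satisfies Assumption R with $\kappa/2$ in place of $\kappa$. Its score is $s_1+\epsilon A_G'h/\sigma_G^2=\phi$. $\square$

### Proof of Proposition 6

For positive definite $\Lambda$, $\ell'\Lambda^{-1}\ell=\sup_{\gamma\neq0}(\ell'\gamma)^2/\gamma'\Lambda\gamma$. Parametrize $\gamma$ by effects $b$ with $b_0=0$, origin trends $t$, and, under CS, the gap $\lambda$. The residual has mean zero and variance $\sigma^2$ on every route, and hence in every group. Minimizing the denominator over $t$ and $\lambda$ gives $v=\sigma^2\sup_{b\neq0}b_j^2/\mathcal E(b)$ in each model. With $z=(Q-I)b$,

$$\mathcal E^R(b)=\min_t\sum_{c,d}p_{cd}(b_d-b_c+t_c)^2,$$

$$\mathcal E^{CS}(b)=\min_{t,\lambda}\sum_c\big[p_{cc}t_c^2+n_c(z_c+\lambda+t_c)^2\big]=\min_\lambda\sum_c\frac{n_cp_{cc}}{p_{cc}+n_c}(z_c+\lambda)^2.$$

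Setting $\lambda=0$ and applying Jensen's inequality gives $\mathcal E^{CS}\le\mathcal E^R$. Thus $v^R\le v^{CS}$.

Let $\underline k$ and $\bar k$ be the smallest and largest values of $n_c/\pi_c$. Since $\pi'z=0$,

$$\mathcal E^{CS}(b)\ge\underline s\,\underline k\min_\lambda\|z+\lambda\iota\|_\pi^2=\underline s\,\underline k\,\|z\|_\pi^2.$$

This is positive for $b\neq0$ by irreducibility, which confirms that both matrices $\Lambda$ are positive definite. Next, set $t=0$ in $\mathcal E^R$ and use stationarity of $\pi$:

$$\mathcal E^R(b)\le\bar k\sum_{c,d}\pi_cQ_{cd}(b_d-b_c)^2=-2\bar k\sum_c\pi_c(b_c-\pi'b)z_c\le\frac{2\bar k}{\nu}\|z\|_\pi^2.$$

The last step uses Cauchy–Schwarz and the definition of $\nu$. Hence $\mathcal E^R\le\frac{2K}{\nu\underline s}\,\mathcal E^{CS}$, which gives the upper bound. $\square$
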